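# Finite-Sample Resolution of the BHEP Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the null hypothesis, the Baringhaus–Henze–Epps–Pulley (BHEP) statistic for multivariate normality converges to an infinite weighted sum of chi-square variables. The weights were determined in 2026 by Ebner, Edelmann, Henze, Ouimet and Richards. This paper determines how much of that spectrum is present in a sample of size $n$. The answer involves two explicit exponents $1<\kappa_2<\kappa_1$, which depend on the smoothing parameter but not on the dimension. Down to eigenvalues of size $n^{-\kappa_2}$, the Gaussian limit of the empirical characteristic process holds with vanishing relative error, uniformly over symmetric convex sets. Below that size it fails. This gives a sharp cutoff for the number of jointly normal principal components. The lower tail of the null distribution follows the limit law down to $n^{-\kappa_2}$, is stretched-exponentially small from there to $n^{1-2\kappa_1}$, and then vanishes. Its left endpoint is found up to a power of $\log n$ and involves the first zero of the Airy function. In particular, the best equal-weight $n$-point approximation of the standard Gaussian measure has Gaussian-kernel maximum mean discrepancy $n^{-\kappa_1+o(1)}$, which improves the previous bounds by a power of $n$.

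**Keywords:** BHEP test, equal-weight cubature, Gaussian kernel, local limit theorem, maximum mean discrepancy, Mehler's formula, principal components, small-ball probability

**MSC 2020:** Primary 62E20, 62H15; Secondary 33C45, 60F05, 60F10, 65D32

## 1. Introduction

Quadratic goodness-of-fit statistics are usually studied through the spectrum of a limiting covariance operator. The eigenvalues give the limit law, and the eigenfunctions split the statistic into components that can serve as tests in their own right (Durbin and Knott, 1972). The limit has infinitely many independent components, while a sample has finitely many points. Only part of the spectrum can therefore describe the statistic that is actually computed.

For tests of normality, the best understood example is the statistic introduced by Epps and Pulley (1983) and extended by Baringhaus and Henze (1988) and Henze and Zirkler (1990). Let $X_1,\dots,X_n\in\mathbb R^d$ have sample mean $\overline X_n$ and nonsingular sample covariance matrix $S_n$, with divisor $n$. Put $Y_j=S_n^{-1/2}(X_j-\overline X_n)$. For $\beta>0$ and $\mu_\beta=N_d(0,\beta^2I_d)$, the BHEP statistic is
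$$
T_{n,\beta}=n\int_{\mathbb R^d}\Big|\frac1n\sum_{j=1}^ne^{\mathrm it^\top Y_j}-e^{-|t|^2/2}\Big|^2\,\mathrm d\mu_\beta(t).
$$
For normal samples, Henze and Zirkler (1990) and Henze and Wagner (1997) showed that
$$
T_{n,\beta}\xrightarrow{\ \mathrm{law}\ }T_\beta(d)=\sum_{j\ge1}\lambda_j\xi_j^2,\tag{1.1}
$$
where the $\xi_j$ are independent and standard normal. The univariate eigenvalue problem was treated by Ebner and Henze (2023) and Gkoumas, Papadatos and Trevezas (2026). Ebner et al. (2026) found all eigenvalues and eigenfunctions in every dimension. Ebner and Henze (2026) used the limit law to approximate $p$-values and observed that, for some $d$ and $\beta$, it is approached slowly.

Three questions arise once the spectrum is known. How many terms of (1.1) have jointly normal counterparts in a sample of size $n$? Down to what scale does (1.1) describe the distribution of $T_{n,\beta}$? And how small can $T_{n,\beta}$ be?

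The first question concerns tests that truncate or reweight the spectrum, such as those of Hagrass, Sriperumbudur and Li (2024). For a truncated two-sample statistic with a general kernel, Lacroix et al. (2026) obtain quantile bounds when the retained eigenvalues exceed the order $n^{-1/2}$. Berry–Esseen bounds in growing dimension (Bentkus, 2003) control absolute errors. They cannot answer the second question, where the probabilities are smaller than every power of $n$.

The third question is also a problem in numerical integration, because $T_{n,\beta}/n$ is a squared maximum mean discrepancy (MMD) for the Gaussian kernel. The best previous upper bounds for $n$ equally weighted points appear to be $n^{-1}$ times a power of $\log n$ (Xu, Korba and Slepčev, 2022; Dwivedi and Mackey, 2024). Chen et al. (2025) review this literature. Colasanto et al. (2026) obtained sharp rates for power kernels. With unrestricted weights, the Gaussian kernel permits superpolynomial rates (Karvonen, Oates and Girolami, 2021).

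This paper answers the three questions for every fixed $d$ and $\beta$. For $p\in\{1,2\}$, define
$$
\Omega_p=\sqrt{1+2p\beta^2},\qquad q_p=\frac{\Omega_p-1}{\Omega_p+1},\qquad \kappa_p=\frac{\Omega_p}{2}\log\frac1{q_p}.\tag{1.2}
$$
Since $\kappa_p=\sum_{j\ge0}\Omega_p^{-2j}/(2j+1)$, one has $1<\kappa_2<\kappa_1$. The sample resolves the eigenvalues down to $n^{-\kappa_2+o(1)}$ and no further. Their number is asymptotic to
$$
m_n^*=\frac1{d!}\Big(\frac{\sqrt{1+4\beta^2}}2\,\log n\Big)^d.\tag{1.3}
$$
The smallest value of the statistic is $n^{1-2\kappa_1+o(1)}$. Between these two scales, the limit law overstates the lower tail by a stretched-exponential factor.

Both exponents come from Mehler's formula, which expands the Gaussian kernel with a free scale parameter (see Fasshauer and McCourt, 2012). The scale adapted to $L^2$ of the normal law gives the expansion used by Ebner et al. (2026) and produces $\kappa_2$. The scale adapted to $L^1$ produces $\kappa_1$. In each case, the threshold occurs when the oscillatory region of the Hermite functions reaches the edge of the sample, at radius $\sqrt{2\log n}$.

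Several tools are borrowed. The lower bound on the discrepancy adapts the extreme-node argument of Bernstein (1937), using products in a square-root kernel space as in Hinrichs et al. (2021). The upper bound uses a theorem on designs of Kane (2015). The local limit argument is in the spirit of Kuperberg, Lovett and Peled (2017), and the half-sample bound in Proposition 4.4 follows Diaconis and Freedman (1988).

Section 2 fixes the notation, and Section 3 states the main results. Section 4 collects the auxiliary propositions. All proofs are in Section 5. Section 6 discusses consequences, and Section 7 evaluates the constants.

## 2. Definitions and notation

Throughout, $d$ and $\beta$ are fixed and $L=\log n$. Assertions involving $n$ hold for all sufficiently large $n$. Positive constants $c,C$ may change from line to line and depend on $d$, $\beta$ and other fixed parameters. A probability is *negligible* if it is $O(\exp(-L^{d+2}))$.

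Let $\gamma$ be the standard normal law, with density $\varphi$, and let $\|\cdot\|_2$ be the norm of $L^2(\gamma)$. Write $\nu f=\int f\,\mathrm d\nu$ and $f^\circ=f-\gamma f$. Let $\sigma=(\sigma_1,\dots,\sigma_{d'})$ be an orthonormal basis of the centered polynomials of degree at most two. Let $\Pi_{\ge3}$ be the projection onto the orthogonal complement of $1,\sigma_1,\dots,\sigma_{d'}$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k(x,y)=\exp(-\beta^2|x-y|^2/2)$, with norm $\|\cdot\|$, and put $\Phi(x)=k(x,\cdot)$. Then
$$
|f(x)|\le\|f\|,\qquad \|\Phi(x)-\Phi(y)\|\le\beta|x-y|.
$$
The discrepancy of a finite measure $\nu$ is
$$
\mathcal D(\nu)=\|\nu\Phi-\gamma\Phi\|=\sup_{\|f\|\le1}|\nu f-\gamma f|.
$$
Let $\mathcal K(r)$ be the class of closed convex sets $K=-K$ in $\mathcal H$ that contain the ball of radius $r$ about the origin.

For any sample, define
$$
U_n=\frac1{\sqrt n}\sum_j\Phi^\circ(X_j),\qquad Z_n=\frac1{\sqrt n}\sum_j\Phi^\circ(Y_j),\qquad \theta_n=\frac1{\sqrt n}\sum_j\sigma(X_j).
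$$
Thus $T_{n,\beta}=\|Z_n\|^2$. In probability statements, the $X_j$ are independent with law $\gamma$. By Proposition 4.4, this covers every nondegenerate normal law.

Let $(U,\theta)$ be centered Gaussian with the covariance of $(U_n,\theta_n)$, and put $Z=U-\sum_i\theta_i\,\gamma(\sigma_i\Phi)$. Then $Z$ is independent of $\theta$, and
$$
\|U-Z\|\le|\theta|,\qquad \mathsf E\langle Z,f\rangle^2=\|\Pi_{\ge3}f\|_2^2.\tag{2.1}
$$
The unitary map $\mathcal H\to L^2(\mu_\beta)$ that sends $\Phi(x)$ to $t\mapsto\cos t^\top x+\sin t^\top x$ carries $Z_n$ to the empirical characteristic process. By Theorem 3.2 of Ebner et al. (2026), it carries the covariance operator of $Z$ to the Henze–Wagner operator.

Let $\lambda_1\ge\lambda_2\ge\cdots>0$ be the eigenvalues, with an orthonormal eigenbasis $(f_j)$ of $\mathcal H$. The counting function and the empirical principal components are
$$
\mathcal N(x)=\#\{j:\lambda_j\ge x\},\qquad \xi_{n,j}=\lambda_j^{-1/2}\langle Z_n,f_j\rangle.
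$$

The following classical facts can be found in Szegő (1975) and DLMF, Chapter 18. Let $h_k$ be the orthonormal Hermite functions in $L^2(\mathbb R)$, and let $h_\alpha$, $\alpha\in\mathbb N_0^d$, be their tensor products. Then $|h_\alpha|\le1$, $h_k''=(u^2-2k-1)h_k$, and
$$
uh_k=\sqrt{\tfrac k2}\,h_{k-1}+\sqrt{\tfrac{k+1}2}\,h_{k+1},\qquad h_k'=\sqrt{\tfrac k2}\,h_{k-1}-\sqrt{\tfrac{k+1}2}\,h_{k+1}.\tag{2.2}
$$
For $0<t<1$, Mehler's formula reads
$$
\sum_\alpha t^{|\alpha|}h_\alpha(u)h_\alpha(v)=\{\pi(1-t^2)\}^{-d/2}\exp\Big\{\frac{4tu^\top v-(1+t^2)(|u|^2+|v|^2)}{2(1-t^2)}\Big\}.\tag{2.3}
$$

The largest zero of the $k$th orthogonal polynomial for a weight $w$ is the maximum of $\int vQ^2w/\int Q^2w$ over polynomials of degree less than $k$. Denote it by $z_k$ for the weight $e^{-v^2}$ on $\mathbb R$, and by $v_k^{(\vartheta)}$ for $v^\vartheta e^{-v}$ on $(0,\infty)$. Then $z_{k+1}\le\sqrt{2k}$, and, by DLMF (18.16.14),
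$$
v_k^{(\vartheta)}=4k+2\vartheta+2-2\iota(2k)^{1/3}+o(1),\qquad z_{2k}^2=v_k^{(-1/2)}.\tag{2.4}
$$
Here $-\iota=-2.3381\ldots$ is the first zero of the Airy function.

## 3. The two thresholds and main results

### 3.1. The resolved part of the spectrum

**Theorem 3.1 (Relative Gaussian approximation).** *Let $0<a<\kappa_2$. There is $\delta>0$ such that*
$$
\sup_{K\in\mathcal K(n^{-a/2})}\Big|\frac{\mathsf P(Z_n\in K)}{\mathsf P(Z\in K)}-1\Big|\le n^{-\delta}.
$$
*In particular, $\mathsf P(T_{n,\beta}\le x)/\mathsf P(T_\beta(d)\le x)\to1$ uniformly in $x\ge n^{-a}$.*

The exponent cannot be increased, even if one asks only for a small absolute error, or considers only balls.

**Theorem 3.2 (Breakdown of the limit).** *Let $a>\kappa_2$.*

*(i) Degenerate components. There are deterministic unit vectors $c_n\in\mathbb R^{\mathcal N(n^{-a})}$ such that $\sum_jc_{n,j}\xi_{n,j}\to0$ in probability.*

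*(ii) Lower tail. There is $\delta>0$ such that $\mathsf P(T_{n,\beta}\le n^{-a})\le\exp(-n^\delta)$.*

Let $\Delta_n(m)$ be the supremum of
$$
\big|\mathsf P\{(\xi_{n,1},\dots,\xi_{n,m})\in K\}-\mathsf P\{(\xi_1,\dots,\xi_m)\in K\}\big|
$$
over closed symmetric convex sets $K\subset\mathbb R^m$.

**Corollary 3.3 (Cutoff for principal components).** *With $m_n^*$ as in (1.3),*
$$
\Delta_n(m_n)\to\begin{cases}0&\text{if }\limsup m_n/m_n^*<1,\\ 1&\text{if }\liminf m_n/m_n^*>1.\end{cases}
$$

### 3.2. The smallest value of the statistic

Let $\underline T_n$ be the minimum of $T_{n,\beta}$ over all samples with nonsingular $S_n$. By Proposition 4.4(i), it is the left endpoint of the support of the null distribution. Put
$$
\mathcal E_n=\inf_{x_1,\dots,x_n\in\mathbb R^d}\mathcal D\Big(\frac1n\sum_j\delta_{x_j}\Big),\qquad \varsigma=\iota\,\kappa_1\Big(\frac2{\Omega_1}\Big)^{2/3}.
$$

**Theorem 3.4 (Left endpoint and optimal equal-weight discrepancy).**

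*(i) Sharp asymptotics. One has*
$$
\begin{aligned}
\log\mathcal E_n&=-\kappa_1\log n-\varsigma(\log n)^{1/3}+O(\log\log n),\\
\log\underline T_n&=-(2\kappa_1-1)\log n-2\varsigma(\log n)^{1/3}+O(\log\log n).
\end{aligned}
$$

*(ii) Probability above the endpoint. If $a<2\kappa_1-1$, there is $\delta>0$ such that $\mathsf P(T_{n,\beta}\le n^{-a})\ge\exp(-n^{1-\delta})$.*

**Corollary 3.5 (Three phases of the lower tail).** *Put $I_n(a)=-\log\mathsf P(T_{n,\beta}\le n^{-a})$.*

*(i) If $0<a<\kappa_2$, then*
$$
I_n(a)\sim\frac{(a\log n)^{d+1}}{2(d+1)!\,\{\log(1/q_2)\}^d}.
$$

*(ii) If $\kappa_2<a<2\kappa_1-1$, then $n^\delta\le I_n(a)\le n^{1-\delta}$ for some $\delta>0$.*

*(iii) If $a>2\kappa_1-1$, then $I_n(a)=\infty$.*

The limit law has the behaviour in (i) for every $a>0$, by Proposition 4.5.

## 4. Hermite expansions and reduction to independent observations

Put $\chi_N=h_N^2+h_{N+1}^2$.

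**Proposition 4.1 (Hermite bounds).**

*(i) Fix $q\in(0,1)$ and $\epsilon>0$. Let $F=\sum c_\alpha h_\alpha$, where $|c_\alpha|\le\min\{1,q^{(|\alpha|-M)/2}\}$ and $M$ is large. Then $F$ and its partial derivatives of order at most two are bounded by $M^C$ everywhere, and by $e^{-c|u|^2}$ when $|u|^2\ge2(1+\epsilon)M$.*

*(ii) For $N\ge1$ and $u\in\mathbb R$, one has $\chi_N(u)\ge cN^{-3/2}\exp\{-(u^2-2N)_+\}$.*

Once $p\in\{1,2\}$ has been specified, write $\Omega,q,\kappa$ for the constants in (1.2), and put $\omega=\Omega/p$ and
$$
\phi_\alpha(x)=\{\pi(1-q^2)\}^{d/4}q^{|\alpha|/2}h_\alpha(\sqrt\omega\,x)\,e^{|x|^2/(2p)}.\tag{4.1}
$$

**Proposition 4.2 (Two Mehler expansions).**

*(i) For each $p$, the $\phi_\alpha$ form an orthonormal basis of $\mathcal H$.*

*(ii) For $p=2$, one has $\|\phi_\alpha\|_2^2=(1-q)^dq^{|\alpha|}$. The functions $e_\alpha=\phi_\alpha/\|\phi_\alpha\|_2$ form an orthonormal basis of $L^2(\gamma)$, and $|\gamma e_\alpha|\le q^{|\alpha|/2}$.*

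*(iii) Let $d=1$ and $\psi_k(x)=\phi_k(x/\sqrt2)$. Then*
$$
\Big\|\sum_{j,k}c_{jk}\psi_j\psi_k\Big\|^2\le\sum_{j,k}c_{jk}^2.\tag{4.2}
$$
*The function $t_N=\sum_{k\ge N}\psi_k^2$ satisfies $\|1-t_N\|\le\sqrt N$ and $0\le t_N(x)\le\min\{1,Cq^Ne^{x^2/(2p)}\}$. With $R_N=z_N\sqrt{2/\omega}$,*
$$
t_N(x)\ge cN^{-3/2}q^Ne^{z_N^2/\Omega}\qquad\text{for all }|x|\ge R_N.\tag{4.3}
$$
*If $p=1$, then $\gamma t_N=q^N$.*

Nonzero polynomials do not belong to $\mathcal H$, but they can be approximated at a small cost in norm.

**Proposition 4.3 (Moments and marginals).** *Fix a polynomial $P$ of degree at most two, and let $r\ge2$.*

*(i) There is $g\in\mathcal H$ with $\|g\|\le Cr^{d+2}$ and $\|g-P\|_2\le Ce^{-r^2/5}$.*

*(ii) Every finite positive measure $\nu$ on $\{|x|\le r\}$ satisfies*
$$
|\nu P-\gamma P|\le Cr^{d+2}\mathcal D(\nu)+C(1+\nu1)e^{-r^2/5}.
$$

*(iii) The first marginal of a probability measure $\nu$ on $\mathbb R^d$ has one-dimensional discrepancy at most $Cr^d\mathcal D(\nu)+Ce^{-r^2/5}$.*

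**Proposition 4.4 (Standardization).**

*(i) For every nondegenerate normal law, $(Y_1,\dots,Y_n)$ is independent of $\theta_n$ and is uniformly distributed on $\{\sum y_j=0,\ \sum y_jy_j^\top=nI_d\}$.*

*(ii) For every sample with $|\theta_n|\le1$, the matrix $S_n$ is nonsingular and $\|Z_n-U_n\|\le C|\theta_n|$.*

*(iii) For $0<\rho\le1$, one has $\mathsf P(|\theta_n|\le\rho)\ge c\rho^{d'}$. The law of $Y_1$ is at most $C\gamma$, and*
$$
\mathsf E\Big\{\frac1{\sqrt n}\sum_jf^\circ(Y_j)\Big\}^2\le C\|\Pi_{\ge3}f\|_2^2,\qquad f\in L^2(\gamma).\tag{4.4}
$$

**Proposition 4.5 (Small balls and dilations).** *As $y\to\infty$,*
$$
\mathcal N(e^{-y})\sim\frac{y^d}{d!\,\{\log(1/q_2)\}^d}.
$$
*For fixed $a>0$, both $-\log\mathsf P(\|Z\|^2\le n^{-a})$ and $-\log\mathsf P(\|U\|^2\le n^{-a})$ are asymptotic to the expression in Corollary 3.5(i). For fixed $a,\delta>0$, uniformly in $K\in\mathcal K(n^{-a/2})$ and $|\epsilon|\le2n^{-\delta}$,*
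$$
\mathsf P\{U\in(1+\epsilon)K\}=\{1+O(n^{-\delta/2})\}\,\mathsf P(U\in K).\tag{4.5}
$$

The next proposition is Theorem 3.1 without estimated parameters.

**Proposition 4.6 (Independent observations).** *Let $0<a<\kappa_2$. There is $\delta>0$ such that, uniformly in $K\in\mathcal K(n^{-a/2})$,*
$$
\mathsf P(U_n\in K)=\{1+O(n^{-\delta})\}\,\mathsf P(U\in K).
$$

The last proposition completes a partial sample to one with a very small statistic. Take $p=1$ and put
$$
V_N=\operatorname{span}\{\phi_\alpha:|\alpha|\le2N+2\}=\{Pe^{-(\Omega-1)|x|^2/2}:\deg P\le2N+2\}.
$$

**Proposition 4.7 (Completion of a sample).** *For each fixed $A\ge2$ there is $C_0$ with the following property. Let $N$ and $R^2$ lie in $[L/A,AL]$, let $B=\{|x|\le R\}$, and suppose that*
$$
\varepsilon:=q^N\exp\{(\Omega R^2/2-2N)_+\}\le1/n,\qquad L^{C_0}e^{R^2/2}\le m\le n.
$$
*Let $x_1,\dots,x_{n-m}\in B$ satisfy*
$$
n\,\gamma f-\sum_{j\le n-m}f(x_j)\ge\frac m{AL}\int_Bf\,\mathrm d\gamma\quad\text{for all }f\in V_N\text{ with }f\ge0\text{ on }B.\tag{4.6}
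$$
*Then there are $x_{n-m+1},\dots,x_n\in B$ such that every sample with $\max_j|X_j-x_j|\le\varepsilon$ has nonsingular $S_n$ and $T_{n,\beta}\le L^Cn\varepsilon^2$.*

## 5. Proofs

The propositions are proved first, in order. Theorem 3.1 then follows from Proposition 4.6. Theorem 3.2 and the lower bound in Theorem 3.4(i) use the function $t_N$, with $p=2$ and $p=1$ respectively. The rest of Theorem 3.4 uses Proposition 4.7.

### 5.1. Proof of Proposition 4.1

By (2.2), the functions in part (i) have Hermite coefficients bounded by $C(1+|\alpha|)\min\{1,q^{(|\alpha|-M)/2}\}$. Since $|h_\alpha|\le1$, summation gives the bound $M^C$.

For fixed $t\in(q,1)$, formula (2.3) on the diagonal gives
$$
|h_\alpha(u)|\le Ct^{-|\alpha|/2}\exp\Big\{-\frac{(1-t)|u|^2}{2(1+t)}\Big\}.
$$
The functions are therefore bounded by $M^Ct^{-M/2}$ times the same exponential. For $t$ close to one,
$$
\frac{\log(1/t)}{4(1+\epsilon)}<\frac{1-t}{2(1+t)},
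$$
which proves (i).

For (ii), consider Sonine's function $S=h_N^2+h_N'^2/(2N+1-u^2)$. The differential equation gives $S'=2uh_N'^2/(2N+1-u^2)^2$, so $S(u)\ge S(0)$ for $u^2\le2N$. We have
$$
h_N'=uh_N-\sqrt{2N+2}\,h_{N+1},\qquad h_{2k}(0)^2=\pi^{-1/2}\binom{2k}k4^{-k}.
$$
Hence $S(0)\ge cN^{-1/2}$, and $S\le CN\chi_N$ for $u^2\le2N$. This proves (ii) in that range. The zeros of $h_N$ and $h_{N+1}$ lie in $[-\sqrt{2N},\sqrt{2N}]$, so $e^{u^2}\chi_N(u)$ increases with $|u|$ outside this interval. This gives the remaining case. ∎

### 5.2. Proof of Proposition 4.2

The definitions give
$$
\frac{2q\omega}{1-q^2}=\beta^2,\qquad \frac{(1-q)\omega}{1+q}=\frac1p.
$$
Thus (2.3), with $t=q$, yields $k(x,y)=\sum_\alpha\phi_\alpha(x)\phi_\alpha(y)$. For any such expansion of a kernel, its Hilbert space consists of the sums with square-summable coefficients, and the norm is the least $\ell^2$ norm of a representing sequence. Here the representation is unique, by orthogonality of the $h_\alpha$. This proves (i).

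For $p=2$, formula (4.1) shows that the $\phi_\alpha$ are orthogonal and complete in $L^2(\gamma)$. Their squared norms are proportional to $q^{|\alpha|}$ and sum to one, so they have the stated values.

For $d=1$, the integral $\gamma e_k$ is a fixed multiple of $\int h_k(u)e^{-u^2/(2\Omega)}\mathrm du$ and vanishes for odd $k$. The generating function of the Hermite polynomials $H_k$ gives
$$
\int H_{2k}(u)e^{-yu^2}\mathrm du=\sqrt{\pi/y}\,\frac{(2k)!}{k!}\Big(\frac1y-1\Big)^k.
$$
For $y=(1+1/\Omega)/2$, the last factor is $q^k$. Fixing the constant by Parseval's identity, we obtain
$$
(\gamma e_{2k})^2=\sqrt{1-q^2}\binom{2k}k4^{-k}q^{2k}\le q^{2k}.
$$
Tensorization proves (ii).

For (iii), observe that $k(x,y)=\{\sum_j\psi_j(x)\psi_j(y)\}^2$. This gives (4.2) and $1-t_N=\sum_{k<N}\psi_k^2$, hence $\|1-t_N\|\le\sqrt N$. The upper bound on $t_N$ follows from (4.1). For $p=1$, the numbers $\gamma\psi_k^2$ are proportional to $q^k$ and sum to one, so $\gamma t_N=q^N$.

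Since $(1+1/\Omega)q^{1/2}=(1-1/\Omega)q^{-1/2}$, the recurrences (2.2) give
$$
\psi_k'=c_1\big(\sqrt k\,\psi_{k-1}-\sqrt{k+1}\,\psi_{k+1}\big),
$$
with $c_1>0$ independent of $k$. The derivative of $\sum_{k<N}\psi_k^2$ telescopes, and
$$
t_N'=2c_1\sqrt N\,\psi_{N-1}\psi_N.
$$
The even function $t_N$ is therefore nondecreasing on $[R_N,\infty)$. Finally, $t_N(R_N)\ge cq^N\chi_N(z_N)e^{z_N^2/\Omega}$, and Proposition 4.1(ii) proves (4.3). ∎

### 5.3. Proof of Proposition 4.3

Put $\widetilde P=P-\Delta P/(2\beta^2)$ and $r'=(1+3/\beta)r$. Define
$$
g(x)=\Big(\frac{\beta^2}{2\pi}\Big)^{d/2}\int_{[-r',r']^d}\widetilde P(y)k(x,y)\,\mathrm dy.
$$
Then $\|g\|\le Cr^{d+2}$. Integration over all of $\mathbb R^d$ would give $P(x)$. When $|x|\le r$, the omitted region has $\beta|y-x|\ge3r$, so $|g(x)-P(x)|\le Ce^{-r^2}$. Elsewhere $|g|\le Cr^{d+2}$. The Gaussian tail bound now gives (i). Replacing $P$ by $g$ in both integrals gives (ii).

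For $P=1$, one has $g(x)=\prod_ig_0(x_i)$, where $0\le g_0\le1$ and $\|g_0\|\le Cr$. Let $f$ be a univariate function of norm at most one. The function $f(x_1)\prod_{i\ge2}g_0(x_i)$ has norm at most $Cr^{d-1}$ and differs from $f(x_1)$ by at most $1-g(x)$. Moreover,
$$
\gamma(1-g)\le Ce^{-r^2/5},\qquad \nu(1-g)\le\gamma(1-g)+Cr^d\mathcal D(\nu).
$$
These bounds prove (iii). ∎

### 5.4. Proof of Proposition 4.4

The orthogonal transformations of $\mathbb R^n$ that fix $(1,\dots,1)$ act on the rows of the data matrix. They preserve its law and leave $(\overline X_n,S_n)$ unchanged. They act transitively on the set in (i). Since $\theta_n$ is a function of $(\overline X_n,S_n)$, part (i) follows.

If $|\theta_n|\le1$, then $|\overline X_n|+\|S_n-I_d\|_F\le C|\theta_n|/\sqrt n$, where $\|\cdot\|_F$ is the Frobenius norm. Also
$$
\frac1n\sum_j|X_j-Y_j|^2=|\overline X_n|^2+\|S_n^{1/2}-I_d\|_F^2.
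$$
The Lipschitz bound for $\Phi$ proves (ii).

The normal and Wishart densities show that $\theta_n$ has a bounded density for $n\ge d+2$. For normalized sums of independent, identically distributed vectors with identity covariance, this implies uniform convergence of the densities to the standard normal density (Bhattacharya and Rao, 1976, Theorem 19.1). With $k=\lceil n/2\rceil$, we obtain
$$
\mathsf P(|\theta_n|\le\rho)\ge c\rho^{d'},\qquad \mathsf P(|\theta_n|\le\rho\mid X_1,\dots,X_k)\le C\rho^{d'}.
$$
The law of $(X_1,\dots,X_k)$ given $|\theta_n|\le\rho$ is thus at most $C\gamma^{\otimes k}$. By (i), it converges weakly to the law of $(Y_1,\dots,Y_k)$ as $\rho\downarrow0$, so that law obeys the same bound.

Centered quadratic polynomials sum to zero over the residuals. We may therefore replace $f^\circ$ by $\Pi_{\ge3}f$ in (4.4). Splitting the sum into two halves proves the inequality. ∎

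### 5.5. Proof of Proposition 4.5

Take $p=2$. The covariance forms of $U$ and $Z$ differ by finite rank from $\|f\|_2^2$, whose eigenvalues on $\mathcal H$ are $(1-q)^dq^{|\alpha|}$. This gives the counting formula for both.

Let $x=n^{-a}$ and $x'=x/L^{d+1}$. Then
$$
\sum_j\min(\lambda_j,x')=\int_0^{x'}\mathcal N(y)\,\mathrm dy\le CL^dx'\le x/4.
$$
Use $y/3\le\mathsf P(|\xi_1|\le y)\le y$ for $y\le1$, and apply Markov's inequality to the terms with $\lambda_j<x'$. This gives
$$
\frac12\prod_{\lambda_j\ge x'}\frac13\sqrt{\frac{x'}{\lambda_j}}\le\mathsf P(\|Z\|^2\le x)\le\prod_{\lambda_j\ge x}\sqrt{\frac x{\lambda_j}}.
$$
The negative logarithms of both bounds are asymptotic to $\frac12\int_0^{aL}\mathcal N(e^{-y})\,\mathrm dy$. This proves the small-ball formula, and the argument for $U$ is identical. In particular, for $K\in\mathcal K(n^{-a/2})$, a negligible probability is smaller than $\mathsf P(U\in K)$ times any fixed power of $1/n$.

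Let $\Pi_0$ be the projection onto
$$
\mathcal H_0=\operatorname{span}\{\phi_\alpha:|\alpha|\le L^{d+3}\},\qquad D=\dim\mathcal H_0\le L^C.
$$
Then
$$
\mathsf E\|U_n-\Pi_0U_n\|^2=\mathsf E\|U-\Pi_0U\|^2\le\exp(-cL^{d+3}).\tag{5.1}
$$
Outside an event of negligible probability, $U-\Pi_0U\in n^{-\delta}K$. A centered Gaussian density is nonincreasing along rays, so $\mathsf P(\Pi_0U\in tE)\le t^D\mathsf P(\Pi_0U\in E)$ for $t\ge1$ and Borel $E$. Up to a negligible term, it follows that
$$
\mathsf P\{U\in(1+2n^{-\delta})K\}\le\Big(\frac{1+3n^{-\delta}}{1-3n^{-\delta}}\Big)^D\mathsf P\{U\in(1-2n^{-\delta})K\}.
$$
This proves (4.5). ∎

### 5.6. Proof of Proposition 4.6

Take $p=2$, and retain $\mathcal H_0$, $\Pi_0$ and $D$. Fix $a'\in(a,\kappa)$ and put $\eta=n^{-a'/2}$. Let $G$ be an independent standard normal vector in $\mathcal H_0$, and define
$$
W_n=\Pi_0U_n+\eta G,\qquad W=\Pi_0U+\eta G.
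$$
Their common covariance operator $\Sigma$ satisfies
$$
\langle\Sigma f,f\rangle=\|f\|_*^2:=\|f^\circ\|_2^2+\eta^2\|f\|^2,\qquad f\in\mathcal H_0.
$$

*Step 1: pointwise bounds.* Put $M=a'\Omega L/(2\kappa)$, so that $\eta=q^{M/2}$. By Proposition 4.2(ii), the coefficient of $e_\alpha$ in $f^\circ$ is bounded by
$$
\min\{\|f^\circ\|_2,\,2q^{|\alpha|/2}\|f\|\}\le2\|f\|_*\min\{1,q^{(|\alpha|-M)/2}\}.
$$
Apply Proposition 4.1(i) with $u=\sqrt{\Omega/2}\,x$. The sphere $|u|^2=2M$ corresponds to $|x|^2=2(a'/\kappa)L$, and $a'/\kappa<1$. Hence there is a fixed $b\in(0,1/2)$ such that
$$
\begin{aligned}
|f^\circ|+|\nabla f|+|\nabla^2f|&\le L^Ce^{|x|^2/4}\|f\|_*&&\text{for }|x|^2\le4L,\\
|f^\circ|+|\nabla f|&\le e^{(1-b)|x|^2/4}\|f\|_*&&\text{for }|x|^2\ge2(1-b)L.
\end{aligned}\tag{5.2}
$$
Let $B=\{|x|^2\le2(1+b)L\}$ and $\tau=b^2/2$. Then
$$
\sup_B|f^\circ|\le n^{1/2-\tau}\|f\|_*,\qquad \gamma(B^c)\le n^{-1-2\tau},\qquad \int_{B^c}(f^\circ)^2\mathrm d\gamma\le n^{-\tau}\|f\|_*^2.\tag{5.3}
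$$

*Step 2: small frequencies.* Extend the inner product bilinearly to $w=g+\mathrm if$ with $g,f\in\mathcal H_0$. Put
$$
\mathcal M(w)=\int_Be^{w^\circ/\sqrt n}\,\mathrm d\gamma.
$$
If $\|g\|_*,\|f\|_*\le n^{\tau/4}$, then Taylor's formula, (5.3) and the Cauchy–Schwarz inequality give
$$
\mathcal M(w)=1+\frac{\gamma\{(w^\circ)^2\}}{2n}+O(n^{-1-\tau/4}).
$$
Uniformly in $0\le k\le\sqrt n$, it follows that
$$
\mathcal M(w)^{n-k}e^{\eta^2\langle w,w\rangle/2}=e^{\langle\Sigma w,w\rangle/2}\{1+O(n^{-\tau/4})\}.\tag{5.4}
$$

*Step 3: large frequencies.* We claim that, for $\|g\|_*\le n^{\tau/4}<\|f\|_*$ and $k\le\sqrt n$,
$$
\Big|\frac{\mathcal M(g+\mathrm if)}{\mathcal M(g)}\Big|^{n-k}e^{-\eta^2\|f\|^2/4}\le\exp(-n^{\tau/3}).\tag{5.5}
$$
The first factor is at most one, so the claim holds if $\eta^2\|f\|^2\ge\|f\|_*^2/2$.

Otherwise, the Gaussian Poincaré inequality gives $\gamma|\nabla f|^2\ge\|f\|_*^2/2$. By (5.2), the region $|x|^2\ge2(1-b)L$ contributes $o(\|f\|_*^2)$ to this integral. Thus there is $x_0$ with
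$$
|x_0|^2\le2(1-b)L,\qquad \Gamma:=|\nabla f(x_0)|\ge L^{-C}e^{|x_0|^2/4}\|f\|_*.
$$
Take a cube $Q\subset B$ centered at $x_0$, with one axis parallel to $\nabla f(x_0)$ and side $h=L^{-C'}$. For a sufficiently large fixed $C'$, the Hessian bound in (5.2) keeps the derivative along that axis in $[\Gamma/2,2\Gamma]$ throughout $Q$.

The integral of $1-\cos y$ over any interval of length $\ell$ is at least $c\min(\ell,\ell^3)$. Substitution along the distinguished axis therefore gives, for every real $\vartheta$,
$$
\int_Q\{1-\cos(f/\sqrt n-\vartheta)\}\,\mathrm dx\ge ch^d\min(1,\Gamma^2h^2/n).
$$
The probability measure $\mathbf 1_Be^{g^\circ/\sqrt n}\gamma/\mathcal M(g)$ has density at least $c\varphi(x_0)$ on $Q$. Choose $\vartheta$ to be the argument of the mean of $e^{\mathrm if/\sqrt n}$ under this measure. Then
$$
1-\Big|\frac{\mathcal M(g+\mathrm if)}{\mathcal M(g)}\Big|\ge\frac{\min(n^b,\|f\|_*^2)}{L^Cn}\ge L^{-C}n^{-1+\tau/2}.
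$$
This proves (5.5).

*Step 4: a relative local limit theorem.* For $0\le k\le n$, define the subprobability measure
$$
\Lambda_k(E)=\mathsf P\Big\{\frac1{\sqrt n}\sum_{j\le n-k}\Pi_0\Phi^\circ(X_j)+\eta G\in E,\quad X_1,\dots,X_{n-k}\in B\Big\}.
$$
Let $k\le\sqrt n$ and $z=\Sigma g$, where $\|g\|_*\le n^{\tau/4}$. By Fourier inversion after exponential tilting, the density of $\Lambda_k$ at $z$ is
$$
(2\pi)^{-D}\int_{\mathcal H_0}\mathcal M(w)^{n-k}e^{\eta^2\langle w,w\rangle/2-\langle w,z\rangle}\,\mathrm df,\qquad w=g+\mathrm if.
$$
The corresponding integrand for $W$ is the positive function $\exp(-\|g\|_*^2/2-\|f\|_*^2/2)$. Its integral is at least $e^{-\|g\|_*^2/2}$, because $\|f\|_*^2\le2\|f\|^2$.

By (5.4), the two integrands have ratio $1+O(n^{-\tau/4})$ on $\{\|f\|_*\le n^{\tau/4}\}$. The complement carries a fraction $\mathsf P(\chi_D^2>n^{\tau/2})$ of the Gaussian integral. By (5.4) at $w=g$ and by (5.5), its contribution to the other integral is at most
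$$
2e^{-\|g\|_*^2/2}\exp(-n^{\tau/3})(4\pi/\eta^2)^{D/2}.
$$
Since $D\le L^C$, the two densities have ratio $1+O(n^{-\tau/4})$ on the ellipsoid $\{\Sigma g:\|g\|_*\le n^{\tau/4}\}$.

Let $g_1,\dots,g_D$ be orthonormal for $\|\cdot\|_*$. If $z$ is outside the ellipsoid, then $|\langle g_i,z\rangle|>y:=n^{\tau/4}/\sqrt D$ for some $i$. Chernoff's inequality and (5.4) at $w=\pm yg_i$ bound the mass of this set by $4De^{-y^2/2}$, under either measure. Thus, uniformly in Borel sets $E$ and $k\le\sqrt n$,
$$
\Lambda_k(E)=\{1+O(n^{-\tau/4})\}\,\mathsf P(W\in E)+O(e^{-n^{\tau/3}}).\tag{5.6}
$$

*Step 5: removal of truncation and smoothing.* Let $K$ be closed, symmetric and convex. Decompose $\mathsf P(W_n\in K)$ according to the number $k$ of observations outside $B$. The term $k=0$ is $\Lambda_0(K)$. The $k$th term is at most
$$
\binom nk\gamma(B^c)^k\sup_{z\in\mathcal H_0}\Lambda_k(K-z)\le n^{-2\tau k}\sup_{z\in\mathcal H_0}\Lambda_k(K-z).
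$$
The inequality of Anderson (1955) gives $\mathsf P(W\in K-z)\le\mathsf P(W\in K)$. Use (5.6) for $k\le\sqrt n$, and $\Lambda_k\le1$ for larger $k$. Summation shows that (5.6) holds for $E=K$ with $\mathsf P(W_n\in K)$ on the left.

Put $\delta_0=(a'-a)/4$. By (5.1) and the chi-square tail bound, both $\|W_n-U_n\|$ and $\|W-U\|$ are at most $n^{-a/2-\delta_0}$ outside events of negligible probability. For $K\in\mathcal K(n^{-a/2})$, the probability $\mathsf P(U_n\in K)$ therefore lies between the two quantities
$$
\{1+O(n^{-\tau/4})\}\,\mathsf P\{U\in(1\pm2n^{-\delta_0})K\},
$$
up to negligible terms. Proposition 4.5 completes the proof. ∎

### 5.7. Proof of Proposition 4.7

We use the following form of Theorem 4 of Kane (2015). Let $\bar\mu$ be a Borel probability measure on a path-connected space. Let $\mathcal W$ be a finite-dimensional space of bounded continuous functions that contains the constants. Suppose that $\sup g\le H\,\bar\mu g$ for every nonnegative $g\in\mathcal W$. Then, for every integer $m>H\dim\mathcal W$, there are $m$ points, not necessarily distinct, whose empirical measure agrees with $\bar\mu$ on $\mathcal W$.

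*Step 1: completion by a measure.* The difference of the two sides of (4.6) is a linear functional on $V_N$ that is nonnegative on functions nonnegative on $B$. The space $V_N$ contains a strictly positive function. By the Riesz extension and representation theorems, the functional is given by a finite positive measure on $B$. Hence there is a measure $\mu\ge m(AL)^{-1}\gamma|_B$ on $B$ such that
$$
\nu=\frac1n\Big(\sum_{j\le n-m}\delta_{x_j}+\mu\Big)
$$
agrees with $\gamma$ on $V_N$.

The function $e^{|x|^2/2}\chi_N(\sqrt{\Omega/2}\,|x|)$ belongs to $V_N$. By Proposition 4.1(i), its $\gamma$-integral is at most $L^C$. Proposition 4.1(ii) then gives
$$
\int e^{|x|^2/2}\,\mathrm d\nu\le L^C\exp\{(\Omega R^2/2-2N)_+\}=L^C\varepsilon q^{-N}.
$$
By (4.1), $|\nu\phi_\alpha|\le L^C\varepsilon q^{|\alpha|/2-N}$. Since $\int(1+u^2)h_k^2=k+3/2$, the Cauchy–Schwarz inequality also gives $|\gamma\phi_\alpha|\le C(1+|\alpha|)^{d/2}q^{|\alpha|/2}$. Consequently,
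$$
\mathcal D(\nu)^2=\sum_{|\alpha|>2N+2}(\nu\phi_\alpha-\gamma\phi_\alpha)^2\le L^C\varepsilon^2.
$$
Apply Proposition 4.3(ii) with $P=1$ and $r$ a large multiple of $\sqrt L$. It gives $|\mu(B)-m|\le L^Cn\varepsilon\le L^C$, and in particular $\mu(B)\le2m$.

*Step 2: replacement by $m$ points.* The probability measure $\bar\mu=\mu/\mu(B)$ dominates $L^{-C}e^{-R^2/2}$ times Lebesgue measure on $B$. Choose an integer $\ell\le CL$ with
$$
(2\beta^2R^2)^\ell/\ell!\le q^{2N},
$$
and let $\mathcal W$ be the polynomials of degree at most $2\ell$.

Markov's polynomial inequality on a ball (Kellogg, 1928) states that $\sup_B|\nabla g|\le(2\ell)^2R^{-1}\sup_B|g|$ for $g\in\mathcal W$. A nonnegative $g$ is therefore at least half its maximum on a subset of $B$ of volume at least $L^{-C}$. Thus Kane's theorem applies with $H=L^Ce^{R^2/2}$. For a suitable $C_0$, it supplies the remaining $m$ points.

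The difference between their empirical measure and $\bar\mu$ annihilates $\mathcal W$ and has total variation at most two. On $B\times B$, the kernel is within $q^{2N}$ of a Taylor polynomial of degree at most $2\ell$. The two measures therefore have embeddings in $\mathcal H$ at distance at most $2q^N$. Hence
$$
\mathcal D\Big(\frac1n\sum_j\delta_{x_j}\Big)\le\mathcal D(\nu)+\frac{|\mu(B)-m|}n+2q^N\le L^C\varepsilon.
$$

*Step 3: standardization.* Moving each point by at most $\varepsilon$ changes the discrepancy by at most $\beta\varepsilon$. For the resulting sample, Proposition 4.3(ii) gives $|\theta_n|\le L^C\sqrt n\,\varepsilon\le1$. Proposition 4.4(ii) then yields $\|Z_n\|\le L^C\sqrt n\,\varepsilon$. ∎

### 5.8. Proof of Theorem 3.1

Apply Proposition 4.3(i) to each $\sigma_i$ with $r=L^{d+1}$, obtaining $g_i\in\mathcal H$. Define $Ju=(\langle u,g_i\rangle)_{i\le d'}$. Then $\|J\|\le L^C$, and
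$$
\mathsf E|JU_n-\theta_n|^2=\mathsf E|JU-\theta|^2\le\exp(-cL^{2d+2}).
$$
Choose $\delta_0>0$ with $a+4\delta_0<\kappa_2$. Put $\rho=n^{-a/2-\delta_0}$ and $\epsilon=n^{-\delta_0/2}$. For $K\in\mathcal K(n^{-a/2})$, let
$$
K'=K\cap\{u:|Ju|\le\rho\}.
$$
Then $(1-\epsilon)K'\in\mathcal K(n^{-(a+4\delta_0)/2})$.

Outside an event of negligible probability, $|JU_n-\theta_n|\le\epsilon\rho$. When this inequality holds, Proposition 4.4(ii) gives
$$
U_n\in(1-\epsilon)K'\ \Longrightarrow\ \big(Z_n\in K,\ |\theta_n|\le\rho\big)\ \Longrightarrow\ U_n\in(1+\epsilon)K'.
$$
By (2.1), the same is true of $(U,Z,\theta)$. Propositions 4.5 and 4.6 show that, in both cases, the middle event has probability $\{1+O(n^{-\delta})\}\mathsf P(U\in K')$ for some $\delta>0$. By independence,
$$
\mathsf P(Z_n\in K)\,\mathsf P(|\theta_n|\le\rho)=\{1+O(n^{-\delta})\}\,\mathsf P(Z\in K)\,\mathsf P(|\theta|\le\rho).
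$$
Divide by the same identity for $K=\mathcal H$, and decrease $\delta$. ∎

### 5.9. Proof of Theorem 3.2

Take $p=2$ and fix $a_1\in(\kappa,a)$. Let $s\in(0,1/10)$ be a small constant, chosen below.

*Step 1: a function concentrated beyond the sample.* We first work in dimension one. Choose even integers
$$
N=\tfrac14(1+s)\Omega L+O(1),\qquad N'=\tfrac14(1+3s)\Omega L+O(1),\qquad m=6\sqrt s\,L+O(1).
$$
Put $R=R_N$ and $B=[-R,R]$. By (2.4), $R^2=2(1+s+o(1))L$, so $n\gamma(B^c)\to0$. With $\mathcal T_m$ the Chebyshev polynomial of degree $m$, define
$$
f(x)=e^{x^2/4}\,\chi_{N'}\big(\sqrt{\Omega/4}\,x\big)\,\mathcal T_m(x/R).
$$
On $B$ we have $|f|\le2e^{x^2/4}$. Therefore
$$
\|f\mathbf 1_B\|_2^2\le C\sqrt L,\qquad \sup_B|f|\le n^{(1+s)/2+o(1)}.\tag{5.7}
$$

Outside $B$, the function $f$ is nonnegative. Let $x_0=\sqrt{2(1+3s)L}$. On $[x_0-1,x_0]$, the factor $\chi_{N'}$ is at least $cL^{-3/2}$. On this interval we also have $x/R\ge1+s/2\ge\cosh\sqrt{s/2}$, so
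$$
\mathcal T_m(x/R)\ge\tfrac12e^{m\sqrt{s/2}}\ge n^{4s}.
$$
It follows that
$$
\sqrt n\int_{B^c}f\,\mathrm d\gamma\ge L^{-C}n^{1/2-(1+3s)/2+4s}\ge n^{2s}.\tag{5.8}
$$

To bound the norm, write $f(x)=e^{x^2/4}F(\sqrt\omega\,x)$. Then $F$ lies in the span of $h_0,\dots,h_M$, where $M=2N'+2+m$. For all real $x$,
$$
|\mathcal T_m(x/R)|\le e^{mx^2/R^2}\le e^{4\sqrt s\,x^2}.
$$
By Proposition 4.1(i), the factor $\chi_{N'}$ is at most $e^{-cx^2}$ for $x^2\ge4L$, with $c$ independent of $s$. Hence $\|F\|_{L^2(\mathbb R)}\le n^{17\sqrt s}$ for small $s$. Proposition 4.2(i) gives
$$
\|f\|\le Cq^{-M/2}\|F\|_{L^2(\mathbb R)}\le n^{\kappa/2+C_1\sqrt s},
$$
with $C_1$ independent of $s$. Fix $s$ so small that
$$
\|f\|\le n^{a_1/2},\qquad q^N\ge n^{-a_1/2}.\tag{5.9}
$$

*Step 2: proof of (i).* Let $g$ be the function $f(x_1)\prod_{i\ge2}e^{-\beta^2x_i^2/2}$, normalized in $L^2(\gamma)$. Let $B'=\{|x_1|\le R\}$. By (5.8) and the Cauchy–Schwarz inequality, $\|f\|_2\ge n^{2s}$. Consequently,
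$$
\|g\|\le n^{a_1/2},\qquad \|g\mathbf 1_{B'}\|_2\to0.
$$
Since $\gamma(B'^c)\to0$, the inner product of $g$ with each fixed polynomial tends to zero. Thus $\|\Pi_{\ge3}g\|_2\to1$.

By Proposition 4.4(iii), all residuals lie in $B'$ with probability tending to one. On that event,
$$
\langle Z_n,g\rangle=\frac1{\sqrt n}\sum_j(g\mathbf 1_{B'})^\circ(Y_j)-\sqrt n\int_{B'^c}g\,\mathrm d\gamma.
$$
The first term tends to zero in probability by (4.4). The second is at most $\{n\gamma(B'^c)\}^{1/2}\to0$ in absolute value.

Expand $g=\sum_j\alpha_jf_j$. Then
$$
\sum_j\alpha_j^2\lambda_j\to1,\qquad \sum_{\lambda_j<n^{-a}}\alpha_j^2\lambda_j\le n^{a_1-a}\to0.
$$
By (2.1) and (4.4), the terms with $\lambda_j<n^{-a}$ contribute $o_{\mathsf P}(1)$ to $\langle Z_n,g\rangle$. Normalizing the vector $(\alpha_j\sqrt{\lambda_j})_{j\le\mathcal N(n^{-a})}$ proves (i).

*Step 3: proof of (ii).* Proposition 4.4, with $\rho=n^{-a/2}$, gives
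$$
\mathsf P(T_{n,\beta}\le n^{-a})\le n^C\,\mathsf P(\|U_n\|\le Cn^{-a/2}).
$$
Apply Proposition 4.3(iii) with $r$ a large multiple of $\sqrt L$. It then suffices to bound, in dimension one, the probability of $E=\{\|U_n\|\le n^{-a_1/2}\}$.

Suppose that $E$ occurs and all observations lie in $B$. By (5.9), $|\langle U_n,f\rangle|\le1$. By (5.8),
$$
\frac1{\sqrt n}\sum_j(f\mathbf 1_B)^\circ(X_j)\ge n^{2s}-1.
$$
Bernstein's inequality and (5.7) bound the probability of this event by $\exp(-n^s)$.

Suppose instead that $E$ occurs and $X_1\notin B$. By Proposition 4.2(iii) and (5.9),
$$
\Big|\sum_jt_N^\circ(X_j)\Big|\le\sqrt{nN}\,q^N,\qquad t_N^\circ(X_1)\ge q^Nn^{(1+s)/2+o(1)}.
$$
Hence $\sum_{j\ge2}t_N^\circ(X_j)\le-y$ for a deterministic $y=q^Nn^{(1+s)/2+o(1)}$. The bound $t_N\le\min\{1,Cq^Ne^{x^2/4}\}$ gives $\gamma t_N^2\le C\sqrt L\,q^{2N}$.

For independent nonnegative variables $V_j$, one has (Maurer, 2003)
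$$
\mathsf P\Big\{\sum_j(V_j-\mathsf EV_j)\le-y\Big\}\le\exp\Big(-\frac{y^2}{2\sum_j\mathsf EV_j^2}\Big).
$$
The present event thus has probability at most $\exp(-n^{s+o(1)})$. A union bound over the $n$ observations completes the proof. ∎

### 5.10. Proof of Theorem 3.4

Take $p=1$ and put
$$
N_0=\tfrac12\Omega L+\iota\big(\tfrac12\Omega L\big)^{1/3},\qquad\text{so that}\qquad N_0\log(1/q)=\kappa_1L+\varsigma L^{1/3}.
$$
Since $n\mathcal E_n^2\le\underline T_n$, part (i) follows from the two bounds
$$
\mathcal E_n\ge L^{-C}q^{N_0},\qquad \underline T_n\le L^Cnq^{2N_0}.
$$

*The lower bound.* By Proposition 4.3(iii), with $r$ a large multiple of $\sqrt L$, it suffices to treat $d=1$. Let $\nu=n^{-1}\sum_j\delta_{x_j}$. Choose the least even $N$ with $z_N^2/\Omega\ge L+2\log L$. By (2.4), $N=N_0+O(\log L)$.

If some $|x_j|\ge R_N$, then (4.3) gives
$$
\nu t_N\ge cN^{-3/2}L^2q^N\ge2q^N.
$$
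Since $\gamma t_N=q^N$ and $\|1-t_N\|\le\sqrt N$, it follows that $\mathcal D(\nu)\ge q^N/\sqrt N$.

Otherwise, choose $F\in\operatorname{span}(h_0,\dots,h_{N+1})$ with $\int F^2=1$ and $\int uF^2=z_{N+2}$. Put
$$
f(x)=e^{x^2/2}(u-z_N)F(u)^2,\qquad u=\sqrt{\Omega/2}\,x.
$$
Then $\nu f\le0$. On the other hand, (2.4) gives
$$
\gamma f=c(z_{N+2}-z_N)\ge cN^{-1/2}.
$$
The factors $e^{x^2/4}F(u)$ and $e^{x^2/4}(u-z_N)F(u)$ are linear combinations of $\psi_0,\dots,\psi_{N+2}$. Their coefficient vectors have norms at most $Cq^{-N/2}$ and $C\sqrt N\,q^{-N/2}$. By (4.2), $\|f\|\le C\sqrt N\,q^{-N}$. Hence $\mathcal D(\nu)\ge cq^N/N$, which proves the lower bound.

*The upper bound.* For even $N=2k$, put
$$
\varrho=v_{k+1}^{(d/2-1)}+1,\qquad R^2=2\varrho/\Omega.
$$
By (2.4), $\varrho=2N-2\iota N^{1/3}+O(1)$.

Let $f=Pe^{-(\Omega-1)|x|^2/2}\in V_N$ be nonnegative on $B=\{|x|\le R\}$. The spherical mean of $P$ is a polynomial $\overline P$ of degree at most $2k+1$ in $v=\Omega|x|^2/2$, and it is nonnegative on $[0,\varrho]$. By the Markov–Lukács theorem (Szegő, 1975, Theorem 1.21.1),
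$$
\overline P=vQ_1^2+(\varrho-v)Q_2^2,\qquad \deg Q_1,\deg Q_2\le k.
$$
Let $w(v)=v^{d/2-1}e^{-v}$. The extremal property of the largest zero gives
$$
\int_0^\infty\overline Pw\ge\int_0^\infty(vQ_1^2+Q_2^2)w\ge\frac1\varrho\int_0^\varrho\overline Pw.
$$
Thus $\gamma f\ge\varrho^{-1}\int_Bf\,\mathrm d\gamma$.

Fix $A=3\Omega$, and let $C_0$ be the constant of Proposition 4.7. Choose the largest even $N$ with $L^{C_0}e^{R^2/2}\le n$. Then $N=N_0+O(\log L)$, and (4.6) holds with $m=n$. Moreover, $\varepsilon=q^N\le1/n$, because $\varrho\le2N$ and $\kappa_1>1$. Proposition 4.7 gives $\underline T_n\le L^Cnq^{2N}$. This proves (i).

*Proof of (ii).* We may assume that $a>1$. For a small fixed $s\in(0,1/4)$, take
$$
R^2=2(1-s)L,\qquad N=\lfloor(1-2s)\Omega L/2\rfloor,\qquad B=\{|x|\le R\}.
$$
In Proposition 4.7, $\varepsilon=n^{-(1-2s)\kappa_1+s\Omega+o(1)}$. Choose $s$ so small that $n\varepsilon^2\le n^{-a-s}$. In particular, $\varepsilon\le1/n$.

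Every $f\in V_N$ has an expansion
$$
f=\sum_{|\alpha|\le2N+2}c_\alpha\zeta_\alpha,\qquad \zeta_\alpha(x)=\frac{h_\alpha(\sqrt\Omega\,x)}{\varphi(x)}.
$$
Since $|h_\alpha|\le1$, the coefficients satisfy $|c_\alpha|\le C\gamma|f|$. Also $\Omega R^2\ge2(1+s/2)(2N+2)$. By Proposition 4.1(i), there is therefore $\delta_1\in(0,s)$ such that
$$
\int_{B^c}|f|\,\mathrm d\gamma\le n^{-\delta_1}\int_B|f|\,\mathrm d\gamma,\qquad f\in V_N.\tag{5.10}
$$

Put $m=\lceil n^{1-\delta_1/3}\rceil$. The first $n-m$ observations all lie in $B$ with probability at least $\exp(-L^Cn^s)$. Given this event, they are independent with law $\gamma_B=\gamma(\cdot\mid B)$, and $\gamma_B\zeta_\alpha^2\le Cn^{1-s}$. By Markov's inequality, with conditional probability at least $1/2$,
$$
\sum_{|\alpha|\le2N+2}\Big|\sum_{j\le n-m}\{\zeta_\alpha(X_j)-\gamma_B\zeta_\alpha\}\Big|\le L^Cn^{1-s/2}.
$$
In that case, (5.10) shows that every $f\in V_N$ that is nonnegative on $B$ satisfies
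$$
n\gamma f-\sum_{j\le n-m}f(X_j)\ge\Big\{n-n^{1-\delta_1}-\frac{n-m}{\gamma(B)}-L^Cn^{1-s/2}\Big\}\int_Bf\,\mathrm d\gamma\ge\frac m2\int_Bf\,\mathrm d\gamma.
$$
Since $m\ge L^{C_0}n^{1-s}$, Proposition 4.7 supplies $m$ completing points in $B$. The last $m$ observations fall within $\varepsilon$ of these points with probability at least $n^{-Cm}$. By Fubini's theorem,
$$
\mathsf P(T_{n,\beta}\le n^{-a})\ge\tfrac12\exp(-L^Cn^s-CmL)\ge\exp(-n^{1-\delta_1/4}).\qquad∎
$$

### 5.11. Proofs of Corollaries 3.3 and 3.5

Proposition 4.5 gives $\mathcal N(n^{-a})\sim(a/\kappa_2)^dm_n^*$.

Suppose that $\limsup m_n/m_n^*<1$. Choose $a,\delta>0$ with $m_n\le\mathcal N(n^{-a})$ and $a+2\delta<\kappa_2$. The map $z\mapsto(\lambda_j^{-1/2}\langle z,f_j\rangle)_{j\le m_n}$ has norm at most $n^{a/2}$. Theorem 3.1 therefore covers every closed symmetric convex set in $\mathbb R^{m_n}$ that contains the ball of radius $n^{-\delta}$. Any other such set lies in a symmetric slab of half-width $n^{-\delta}$. The theorem applies to this slab, whose Gaussian measure is at most $n^{-\delta}$. Hence $\Delta_n(m_n)\to0$.

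Suppose that $\liminf m_n/m_n^*>1$. Choose $a>\kappa_2$ with $m_n\ge\mathcal N(n^{-a})$, and extend the vectors $c_n$ of Theorem 3.2(i) by zeros. If $\epsilon_n\to0$ slowly enough, the slab $\{y:|c_n^\top y|\le\epsilon_n\}$ contains the empirical components with probability tending to one, while its Gaussian measure tends to zero. This proves Corollary 3.3.

Part (i) of Corollary 3.5 follows from Theorem 3.1 and Proposition 4.5. Part (ii) follows from Theorems 3.2(ii) and 3.4(ii), and part (iii) from Theorem 3.4(i). ∎

## 6. Consequences for component tests and cubature

The eigenfunctions of Ebner et al. (2026) can be used to form smooth tests based on $\sum_{j\le m}\xi_{n,j}^2$, or simultaneous diagnostics based on $\max_{j\le m}|\xi_{n,j}|$. Both have symmetric convex acceptance regions. By Corollary 3.3, their chi-square and normal calibrations are asymptotically correct whenever $m\le(1-\epsilon)m_n^*$ for a fixed $\epsilon>0$.

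Theorem 3.1 also gives the Gaussian calibration of the regularized statistic
$$
\sum_j\frac{\lambda_j}{\lambda_j+\rho_n}\,\xi_{n,j}^2
$$
whenever $\rho_n$ is bounded and $\rho_n\ge n^{-a}$ for some $a<\kappa_2$. Since $\kappa_2>1$, the regularization parameter may be smaller than $1/n$ by a power of $n$.

**Remark 6.1 (Equal-weight cubature).** The number $\mathcal E_n$ is the least worst-case error, over the unit ball of $\mathcal H$, of an $n$-point equal-weight rule for $\gamma$. Theorem 3.4 shows that the rate $1/n$ can be beaten by a power of $n$ in every dimension, and that equal weights exclude superpolynomial convergence. The dimension affects only the logarithmic factor. The proof establishes existence and does not give an efficient construction.

**Remark 6.2 (Scope).** The dimension and the smoothing parameter are fixed throughout. The breakdown in Theorem 3.2 concerns small eigenvalues and the lower tail, so it does not affect the validity of the usual upper critical values for $T_{n,\beta}$. In the middle phase of Corollary 3.5, the exact power of $n$ is not determined here.

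## 7. Numerical evaluations

Table 7.1 evaluates the closed formulas (1.2) and the constant $\varsigma$ for four smoothing parameters. The entries apply in every dimension.

**Table 7.1.** The spectral threshold $\kappa_2$, the endpoint exponent $2\kappa_1-1$, the cubature exponent $\kappa_1$, and the coefficient $\varsigma$ of the Airy correction.

| $\beta$ | $\kappa_2$ | $2\kappa_1-1$ | $\kappa_1$ | $\varsigma$ |
|---|---|---|---|---|
| 0.25 | 1.614 | 2.739 | 1.870 | 6.672 |
| 0.5 | 1.246 | 1.808 | 1.404 | 4.552 |
| 1 | 1.076 | 1.281 | 1.141 | 2.935 |
| 2 | 1.020 | 1.079 | 1.040 | 1.855 |

All three exponents tend to one as $\beta\to\infty$ and to infinity as $\beta\downarrow0$.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Baringhaus, L. and Henze, N. (1988). A consistent test for multivariate normality based on the empirical characteristic function. *Metrika* 35, 339–348.

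Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113, 385–402.

Bernstein, S. N. (1937). Sur les formules de quadrature de Cotes et Tchebycheff. *C. R. Acad. Sci. URSS* 14, 323–326.

Bhattacharya, R. N. and Rao, R. R. (1976). *Normal Approximation and Asymptotic Expansions*. Wiley.

Chen, Z., Karvonen, T., Kanagawa, H., Briol, F.-X. and Oates, C. J. (2025). Stationary MMD points. arXiv:2505.20754.

Colasanto, F., Focardi, M., Fornasier, M. and Mattesini, F. (2026). Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497.

Diaconis, P. and Freedman, D. A. (1988). Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. *J. Theoret. Probab.* 1, 381–410.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 18.

Durbin, J. and Knott, M. (1972). Components of Cramér–von Mises statistics I. *J. Roy. Statist. Soc. B* 34, 290–307.

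Dwivedi, R. and Mackey, L. (2024). Kernel thinning. *J. Mach. Learn. Res.* 25.

Ebner, B., Edelmann, D., Henze, N., Ouimet, F. and Richards, D. (2026). Spectral analysis of Gaussian integral operators arising in BHEP tests. arXiv:2609.28464.

Ebner, B. and Henze, N. (2023). On the eigenvalues associated with the limit null distribution of the Epps–Pulley test of normality. *Statist. Papers* 64.

Ebner, B. and Henze, N. (2026). Four-moment approximations and fast $p$-values for BHEP tests of multivariate normality. arXiv:2609.35037.

Epps, T. W. and Pulley, L. B. (1983). A test for normality based on the empirical characteristic function. *Biometrika* 70, 723–726.

Fasshauer, G. E. and McCourt, M. J. (2012). Stable evaluation of Gaussian radial basis function interpolants. *SIAM J. Sci. Comput.* 34, A737–A762.

Gkoumas, N., Papadatos, N. and Trevezas, S. (2026). Hermite spectra and kernel factorization for Gaussian-weighted tests of normality. arXiv:2609.14395.

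Hagrass, O., Sriperumbudur, B. K. and Li, B. (2024). Spectral regularized kernel goodness-of-fit tests. *J. Mach. Learn. Res.* 25.

Henze, N. and Wagner, T. (1997). A new approach to the BHEP tests for multivariate normality. *J. Multivariate Anal.* 62, 1–23.

Henze, N. and Zirkler, B. (1990). A class of invariant consistent tests for multivariate normality. *Comm. Statist. Theory Methods* 19, 3595–3617.

Hinrichs, A., Krieg, D., Novak, E. and Vybíral, J. (2021). Lower bounds for the error of quadrature formulas for Hilbert spaces. *J. Complexity* 65. arXiv:2004.00274.

Kane, D. M. (2015). Small designs for path-connected spaces and path-connected homogeneous spaces. *Trans. Amer. Math. Soc.* 367. arXiv:1112.4900.

Karvonen, T., Oates, C. J. and Girolami, M. (2021). Integration in reproducing kernel Hilbert spaces of Gaussian kernels. *Math. Comp.* 90. arXiv:2004.12654.

Kellogg, O. D. (1928). On bounded polynomials in several variables. *Math. Z.* 27, 55–64.

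Kuperberg, G., Lovett, S. and Peled, R. (2017). Probabilistic existence of regular combinatorial structures. *Geom. Funct. Anal.* 27, 919–972.

Lacroix, P., Michel, B., Picard, F. and Rivoirard, V. (2026). Non-asymptotic two-sample kernel testing with the spectrally truncated normalized MMD. arXiv:2604.07153.

Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* 4, Article 15.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Xu, L., Korba, A. and Slepčev, D. (2022). Accurate quantization of measures via interacting particle-based optimization. *Proc. 39th International Conference on Machine Learning*.
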